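# Sharp Discretization Error of State Space Neural Operators at Every Kernel Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators are defined on function spaces but evaluated on grids. Bendahi et al. (2026) bound the resulting error when the convolution kernels have a frequency cutoff or summable power decay. These hypotheses exclude the jumps that the kernels of State Space Neural Operators (SS-NOs) typically have, and the constants grow as the kernels become localized. We determine the worst-case error up to constant factors, jointly in the resolution $N$ and the kernel width $1/\lambda$, for all $1\le\lambda\le N$. For inputs in $H^s(\mathbb T^d)$ with $s>d/2$, a quadrature of order $\alpha\ge1$, and an activation with singularities of type $y_+^{\mu-1}$, $\mu\ge2$, it is
$$N^{-s}+(\lambda/N)^{\alpha}+\lambda^{1/2}N^{-\mu}.$$
The only exception is $(s,\mu)=(3/2,2)$, where the last term carries a necessary factor $\sqrt{\log N}$. For SS-NOs, sampling the kernel gives $N^{-s}+\lambda/N$ with any Lipschitz activation. Filtering the kernel before sampling removes the middle term, and no choice of grid weights of bounded mass does better.

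## 1 Introduction

A neural operator (Kovachki et al., 2023) maps functions to functions through layers that combine an integral operator with a pointwise nonlinearity. In the Fourier Neural Operator (FNO; Li et al., 2021) the kernel is a trigonometric polynomial. In the SS-NO (Koren and Lanthaler, 2026) it is a sum of damped oscillations, and the learned damping lets it range from global to nearly local. Both models are run on a grid, so the computed output differs from the continuous one.

The main theorem of Bendahi et al. (2026), with its extension to decaying spectra, bounds this difference under two hypotheses. The kernels must have a frequency cutoff or Fourier decay $|\xi|^{-\alpha}$ with $\alpha>d$, and all hidden states must lie in $H^s$ with $s>d/2$. The first fails for every kernel with a jump. The second fails in general for ReLU when $d\ge3$.

We remove both hypotheses and find the exact order of the error.

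- *Discretization error.* Theorem 4.1 assumes regularity of the input only. It covers discontinuous and directional kernels, every dimension, and activations of fractional smoothness. At fixed kernel mass, its constant is independent of the cutoff, the damping and the number of poles. In the earlier setting it improves the kernel term from $N^{d/2-\alpha}$ to $N^{-\alpha}$. It also reduces the cutoff factor $K^{d/2+s}$ to $1$ for smooth activations and to at most $K^{1/2}$ otherwise.
- *Optimality.* Theorem 4.2 matches all three terms, including the logarithm, throughout $1\le\lambda\le N$.
- *Discrete stability.* We deduce an input-to-state stability (ISS) bound whose gain is bounded independently of $N$ and $\lambda$.

## 2 Related Work

**Discretization of Fourier Neural Operators.** Lanthaler et al. (2024) proved the rate $N^{-s}$ for FNOs with smooth activations. We use their recursion over layers. The term $N^{-s}$ and the aliasing example that attains it are not new. Fanaskov and Oseledets (2022) and Bartolucci et al. (2023) discuss the aliasing caused by activations. Subedi and Tewari (2024) study the effect of the grid on learning one linear layer.

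**State Space Neural Operators.** Koren and Lanthaler (2026) introduced SS-NOs and proved their universality. The closest work is Bendahi et al. (2026), whose periodic model we adopt. They extended the FNO analysis to fractional $s$, to decaying spectra, and to ReLU below the Sobolev exponent $3/2$. Nguyen et al. (2022) band-limit state space kernels to improve transfer between resolutions. The centered and filtered rules below are the classical trapezoidal rule and a de la Vallée Poussin type filter.

**Composition Operators.** The map $u\mapsto|u|$ preserves $L^p$-smoothness below $1+1/p$ (Bourdaud and Meyer, 1991; Oswald, 1992), and it preserves bounded Hessians (Savaré, 1996). Higher orders are treated by Bourdaud (1991) and Bourdaud et al. (2014). We borrow from this literature the decomposition into intervals of monotonicity. We also use the stability of the $p$-variation of $u'$ under composition, due to Bourdaud et al. (2006). Our addition is a composition estimate localized at scale $1/\lambda$, Lemma 4.3. Combining it with a smoothed input follows the idea of nonlinear interpolation (Tartar, 1972).

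## 3 Preliminaries and Continuous Stability

### 3.1 Definitions and Notation

**Notation.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mathbb T_N^d=(N^{-1}\mathbb Z/\mathbb Z)^d$, with $N\ge2$. For nonempty $I\subset\{1,\dots,d\}$, the subgroups $\mathbb T^I$ and $\mathbb T^I_N$ consist of the points whose other coordinates vanish. We write $|\cdot|$ for Euclidean and operator norms, and
$$\|f\|_N=\Big(N^{-d}\sum_{x\in\mathbb T_N^d}|f(x)|^2\Big)^{1/2},\qquad \|f\|_\#=\sup_{z\in\mathbb T^d}\|f(\cdot+z)\|_N .$$
The grid norm of Bendahi et al. (2026) is $N^{d/2}\|\cdot\|_N$, and we quote their bounds after dividing by $N^{d/2}$. For $f$ on $\mathbb T^I$, the Fourier coefficients are $\widehat f(\xi)$, and $\mathcal F_Nf(\xi)=N^{-|I|}\sum_{y\in\mathbb T_N^I}f(y)e^{-2\pi i\xi\cdot y}$.

Fix an even $\varphi\in C_c^\infty((-\frac12,\frac12))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac14,\frac14]$. Let $S_n^j$ be the Fourier multiplier $\varphi(\xi_j/n)$, and let $S_n$ be the product of these over all variables.

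**Definition 3.1 (Neural Operator).** Given a continuous $v_0:\mathbb T^d\to\mathbb R^{d_0}$, set
$$v_{t+1}=\sigma_t(W_tv_t+\mathcal K_t*v_t+b_t),\qquad 0\le t<T .$$
Each $\sigma_t$ is $L_\sigma$-Lipschitz and acts componentwise. The convolution is
$$(\mathcal K_t*v)(x)=\sum_I\int_{\mathbb T^I}\mathcal K_{t,I}(z)v(x-z)\,dz,$$
with integrable real matrix-valued kernels defined at every point. Lifting and projection networks count as layers with zero kernel and smooth activation.

The model of Bendahi et al. (2026) uses only $I=\{1,\dots,d\}$. Singletons $I$ describe scans along one axis.

**Definition 3.2 (FNO and SS-NO Kernels).** An FNO kernel with cutoff $K\ge1$ is a trigonometric polynomial with spectrum in $|\xi|_\infty\le K$. An SS-NO factor is a finite sum
$$k(z)=\sum_l e^{-\rho_l|z|+i\omega_lz}\big(\mathbf 1_{z\ge0}M_l^++\mathbf 1_{z\le0}M_l^-\big),\qquad z\in[-\tfrac12,\tfrac12),$$
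extended periodically, with $\rho_l\ge0$, $\omega_l\in\mathbb R$ and matrices $M_l^\pm$. Its *mass* is $\sum_l(|M_l^+|+|M_l^-|)/(1+\rho_l)$. An SS-NO kernel is the real part of $\sum_jk_j(z_j)$ (sum form), of $\prod_jk_j(z_j)$ (product form), or of one factor on $\mathbb T^{\{j\}}$ (directional form).

**Definition 3.3 (Activation Regularity).** Write $\mu=m+\theta$ with $m$ an integer and $0<\theta\le1$. A Lipschitz function $\sigma$ has

- *uniform order* $\mu\ge1$ if $\sigma\in C^m$ and $\sigma^{(m)}$ is locally $\theta$-Hölder;
- *mean order* $\mu\ge2$ if, for each $\chi\in C_c^\infty(\mathbb R)$, the derivative $g=(\chi\sigma)^{(m)}$ lies in $L^1$ and $\|g(\cdot+h)-g\|_{L^1}\le C_\chi|h|^\theta$ for all $h$;
- a *singularity of order* $\mu\ge2$ at $y_0$ if $\sigma(y)=P(y)+Q(y)(y-y_0)_+^{\mu-1}$ near $y_0$, with $P,Q$ smooth and $Q(y_0)\ne0$.

Every Lipschitz function has uniform order $1$. Mean order $2$ says that $\sigma'$ has locally bounded variation. A function that is smooth apart from isolated singularities of order $\mu$ has mean order $\mu$, because $\|(y+h)_+^{\theta-1}-y_+^{\theta-1}\|_{L^1(\mathbb R)}=C|h|^\theta$. For ReLU and LeakyReLU, $\mu=2$. For the standard ELU and softsign, $\mu=3$.

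### 3.2 Stability on Shifted Grids

The norm $\|\cdot\|_\#$ controls grid values, and continuous layers are stable in it.

**Lemma 3.1.** *Convolution with a matrix-valued measure of total variation $M$ has norm at most $M$ for $\|\cdot\|_\#$. Hence layer $t$ is Lipschitz in this norm, with constant $L_\sigma(|W_t|+\sum_I\|\mathcal K_{t,I}\|_{L^1})$.*

*Proof.* The norm is translation invariant and monotone in $|f|$. Apply Minkowski's integral inequality. ∎

## 4 Discrete Framework

A *rule* assigns to each kernel $\mathcal K$ on $\mathbb T^I$ a function $\widetilde{\mathcal K}$, and replaces the convolution by
$$(\widetilde{\mathcal K}*_Nf)(x)=N^{-|I|}\sum_{y\in\mathbb T_N^I}\widetilde{\mathcal K}(y)f(x-y).$$
Its grid mass is $\|\widetilde{\mathcal K}\|_{1,N}=N^{-|I|}\sum_y|\widetilde{\mathcal K}(y)|$. Starting from the samples of $v_0$, this produces grid states $v_t^N$ and errors $\mathcal E_t=v_t^N-v_t$. We single out three rules.

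- The *sampled* rule takes $\widetilde{\mathcal K}=\mathcal K$, as in Bendahi et al. (2026).
- The *centered* rule replaces the values of each SS-NO factor at $0$ and $\frac12$ by the average of the one-sided limits.
- The *filtered* rule takes $\widetilde{\mathcal K}=S_N\mathcal K$.

### 4.1 Discretization Error

We measure a kernel by its local envelope and a rule by its Fourier defect:
$$\langle\mathcal K\rangle_\lambda=\int_{\mathbb T^I}\sup_{|a|_\infty<1/\lambda}|\mathcal K(z+a)|\,dz,\qquad D(\xi)=\mathcal F_N\widetilde{\mathcal K}(\xi)-\widehat{\mathcal K}(\xi).$$
A bump of integral one and width at least $1/\lambda$ has an envelope of order one. For $\lambda\le N$, the envelope dominates both the $L^1$ norm and the grid mass.

**Definition 4.1 (Admissible Pair).** Let $1\le\lambda\le N$ and $1\le\alpha\le\infty$. The pair $(\mathcal K,\widetilde{\mathcal K})$ is *$(\kappa,\lambda,\alpha)$-admissible* if $\langle\mathcal K\rangle_\lambda\le\kappa$, $\langle\widetilde{\mathcal K}\rangle_\lambda\le\kappa$, and
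$$|D(\xi)|\le\kappa(\lambda/N)^\alpha(1+|\xi|/\lambda)\qquad\text{for }|\xi|_\infty\le N/4. \tag{1}$$
When $\lambda=N$, the first condition is relaxed to $\|\mathcal K\|_{L^1}\le\kappa$. We always read $(\lambda/N)^\infty$ as $0$.

The next two lemmas are proved in Appendix B. Their constants depend only on $d$, and on $\alpha$ where indicated.

**Lemma 4.1 (FNO and General Kernels).**

(a) *A sampled FNO kernel with cutoff $K\le N/2$ is $(C\|\mathcal K\|_{L^1},K,\infty)$-admissible.*

(b) *Let $\mathcal K$ be continuous, with $\langle\mathcal K\rangle_\lambda\le M$ and $|\widehat{\mathcal K}(\xi)|\le M(1+|\xi|/\lambda)^{-\alpha}$ for some $\alpha>|I|$. Then the sampled rule is $(C_\alpha M,\lambda,\alpha)$-admissible. For $\lambda=1$ the envelope hypothesis can be omitted.*

(c) *With the filtered rule, every integrable kernel is $(C\|\mathcal K\|_{L^1},N,\infty)$-admissible. It is also $(C\langle\mathcal K\rangle_\lambda,\lambda,\infty)$-admissible whenever this envelope is finite.*

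**Lemma 4.2 (SS-NO Kernels).** *Let all factors have mass at most $\mathfrak m$, and put $\kappa=C(1+\mathfrak m)^d$.*

(a) *If $1\le\lambda\le N$ and all $\rho_l,|\omega_l|\le\lambda$, then the sampled rule is $(\kappa,\lambda,1)$-admissible and the centered rule is $(\kappa,\lambda,2)$-admissible.*

(b) *If all $\rho_l\le\rho$, then the filtered rule is $(\kappa,\lambda,\infty)$-admissible with $\lambda=\min\{N,1+\rho\}$, whatever the frequencies $\omega_l$.*

Put $\ell_N=\sqrt{\log N}$ if $(s,\mu)=(\frac32,2)$, and $\ell_N=1$ otherwise. Our main result is the following.

**Theorem 4.1 (Discretization Error).** *Let $s>d/2$ and $\|v_0\|_{H^s}\le R$. Suppose that all kernel pairs are $(\kappa,\lambda,\alpha)$-admissible. Set*
$$\eta_N=\begin{cases}\ell_N\lambda^{1/2}N^{-\mu}&\text{if all activations have mean order }\mu\ge2,\\ N^{-\mu}&\text{if all activations have uniform order }\mu\ge1.\end{cases}$$
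*In either case,*
$$\|\mathcal E_T\|_N\le B\Big(N^{-s}+(\lambda/N)^\alpha+\eta_N\Big)\sum_{t=0}^{T-1}A^t,\qquad A=L_\sigma\max_t\Big(|W_t|+\sum_I\|\widetilde{\mathcal K}_{t,I}\|_{1,N}\Big). \tag{2}$$
*Here $A\le L_\sigma(\max_t|W_t|+2^d\kappa)$. The constant $B$ depends only on $d,s,R,\mu,\kappa,T$, the widths, the activations, and a bound for $|W_t|$ and $|b_t|$. In particular it is independent of $N$ and $\lambda$.*

*Proof (sketch; the complete proof is in Appendix C).* It suffices to bound the quadrature error of each convolution on the exact state $v_t$. We run the continuous network on $S_Nv_0$ with mollified activations. This gives smooth states $w_t$ within $CN^{-s}$ of $v_t$ in $\|\cdot\|_\#$. The low frequencies of $w_t$ are handled by (1). The kernel sees the high frequencies only through $L^1$ averages over windows of length $1/\lambda$, and Lemma 4.3 controls these averages from layer to layer. ∎

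Table 1 combines the theorem with the two lemmas.

| Kernel and rule | Activation | Bendahi et al. (2026) | Theorem 4.1 |
|---|---|---|---|
| Cutoff $K\le N/2$, sampled | smooth | $K^{d/2+s}N^{-s}$ | $N^{-s}$ |
| Cutoff $K\le N/2$, sampled | mean order $\mu$ | $K^{d/2+r}N^{-r}$ if all $v_t\in H^r$, $r>d/2$ | $N^{-s}+\ell_NK^{1/2}N^{-\mu}$ |
| Decay of order $\alpha>d$, sampled | smooth | $N^{-s}+N^{d/2-\alpha}$ | $N^{-s}+N^{-\alpha}$ |
| General SS-NO, sampled | Lipschitz | not covered | $N^{-s}+\lambda/N$ |
| General SS-NO, centered | mean order $2$ | not covered | $N^{-s}+(\lambda/N)^2$ |
| General SS-NO, filtered | mean order $\mu$ | not covered | $N^{-s}+\ell_N\lambda^{1/2}N^{-\mu}$ |
| Any $L^1$ kernel, filtered | mean order $\mu$ | not covered | $N^{-s}+\ell_NN^{1/2-\mu}$ |

*Table 1: Error bounds up to constants, at bounded kernel mass.*

In the centered row, $\eta_N$ is absorbed by the other two terms. For $s=3/2$ this is seen by treating $\lambda\le\sqrt N$ and $\lambda>\sqrt N$ separately. A singularity of order $\mu$ generally restricts the earlier bound to $r<\mu-\frac12$. Thus the exponent $3/2$ that Sobolev regularity suggests for ReLU corresponds to the endpoint $\lambda=N$.

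We now state the estimate behind the proof. Fix a direction $j$. Primes denote $\partial_j$, and $\Delta_hf=f(\cdot+he_j)-f$. Define
$$\mathcal Af(x)=\lambda\int_0^{1/\lambda}f(x+ae_j)\,da,\qquad \|f\|_X=\big\|\mathcal A|f|\big\|_\#,\qquad [u]_j=\sup_{h>0}h^{-\theta}\|\Delta_hu^{(m)}\|_X .$$
For $\mu\ge2$ put $p=2\mu-2$. For a periodic function $g$ of one variable, let $\operatorname{var}_p(g)^p$ be the supremum of $\sum_i|g(x_i)-g(x_{i-1})|^p$ over $x_0<\dots<x_n=x_0+1$. Set
$$V_j(u)=\sup_z\Big(N^{-d}\sum_{y\in\mathbb T_N^d}\operatorname{var}_p\big(a\mapsto u'(y+z+ae_j)\big)^p\Big)^{1/p}.$$
For vector-valued functions, we sum these seminorms over components.

**Lemma 4.3 (A Localized Regularity Lemma).** *Let $\chi\in C_c^\infty(\mathbb R)$, and let $\bar\sigma$ be the convolution of $\chi\sigma$ with a smooth probability density supported in $[-1,1]$. Let $u\in C^\infty(\mathbb T^d)$ satisfy $\|u\|_{C^\gamma}\le R'$, where $0<\gamma<1$. If $\sigma$ has uniform order $\mu$, then $[\bar\sigma(u)]_j\le C[u]_j$. If $\sigma$ has mean order $\mu$, then*
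$$[\bar\sigma(u)]_j\le C[u]_j+C\lambda^{1/2}V_j(u)^{p/2},\qquad V_j(\bar\sigma(u))\le CV_j(u).$$
*The constant depends only on $\chi\sigma,\mu,\gamma,R'$.*

The proof is in Appendix D.

### 4.2 Optimality

Consider the SS-NO factor of mass at most $2$ given by
$$k_\lambda(z)=\lambda e^{-\lambda|z|}(\mathbf 1_{z\ge0}+\mathbf 1_{z\le0}).$$
For a scalar pair $(\mathcal K,\widetilde{\mathcal K})$, let $\mathfrak e$ be the supremum of $\|\mathcal E_T\|_N$ over $\|v_0\|_{H^s}\le R$ and over the following scalar networks with activation $\sigma$. They have $T\le2$, $|W_t|\le1$ and $|b_t|\le C_0$, and their only nonzero kernel is the given one, in the last layer.

**Theorem 4.2 (Lower Bounds).** *Fix $d$, $s>d/2$, $R>0$, a sufficiently large $\kappa$, and a nonconstant Lipschitz $\sigma$. There are $c,C_0,N_0>0$ such that the following hold for all $N\ge N_0$ and $1\le\lambda\le N$.*

(a) *Let $\mathcal K(z)=k_\lambda(z_1)$, and let $\widetilde{\mathcal K}$ be any function with $\|\widetilde{\mathcal K}\|_{1,N}\le\kappa$. Then $\mathfrak e\ge cN^{-s}$. If $\sigma$ has a singularity of order $\mu$, then also*
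$$\mathfrak e\ge c\,\ell_N\lambda^{1/2}N^{-\mu}.$$
*For integer $\lambda\le N/2$, both bounds also hold for a sampled FNO kernel with cutoff $\lambda$ and $L^1$ norm one.*

(b) *For $\mathcal K(z)=k_\lambda(z_1)$, the sampled rule has $\mathfrak e\ge c\lambda/N$ and the centered rule has $\mathfrak e\ge c(\lambda/N)^2$.*

(c) *For each $I$ and $\alpha>|I|$, some sampled kernel as in Lemma 4.1(b), with $M\le C_\alpha$, has $\mathfrak e\ge c(\lambda/N)^\alpha$. In this part the constants may depend on $\alpha$.*

The proof is in Appendix E. Suppose that $\sigma$ has mean order $\mu$ and a singularity of that order. Consider admissible networks of bounded width and depth at most $T$, where $T\ge2$, with sufficiently large fixed bounds on mass, weights and biases. The two theorems give
$$\sup_{\text{networks}}\ \sup_{\|v_0\|_{H^s}\le R}\|\mathcal E_T\|_N\ \asymp\ N^{-s}+(\lambda/N)^\alpha+\ell_N\lambda^{1/2}N^{-\mu}$$
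for every $\alpha\in[1,\infty]$, uniformly in $N\ge N_0$ and $1\le\lambda\le N$. Indeed, the outer terms come from (a) with the filtered rule. The middle term comes from (b) if $\alpha=1$, and from (c) with $|I|=1$ if $1<\alpha<\infty$. Every entry in the last column of Table 1 is likewise attained.

### 4.3 ISS under Discretization and Noise

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, run the discrete network on a grid function $v^\delta$ with $\|v^\delta-v_0\|_N\le\delta$. Its output $v_T^{N,\delta}$ satisfies*
$$\|v_T^{N,\delta}-v_T\|_N\le A^T\delta+B\Big(N^{-s}+(\lambda/N)^\alpha+\eta_N\Big)\sum_{t=0}^{T-1}A^t .$$

*Proof.* By Young's inequality on the grid, each discrete layer is $A$-Lipschitz for $\|\cdot\|_N$. Hence $\|v_T^{N,\delta}-v_T^N\|_N\le A^T\delta$. Add (2). ∎

## 5 Conclusion

The worst-case discretization error is a sum of three terms, due to the input, the quadrature and the activation. For an SS-NO with sampled kernels the quadrature term is $\lambda/N$, so smoother activations cannot improve the worst-case order. Filtering removes that term. A singular activation then costs $\lambda^{1/2}N^{-\mu}$, with a logarithm at one critical pair of exponents, and no other grid weights of bounded mass avoid this cost. We have worked on the torus, and we have not optimized the dependence of $B$ on depth and width.

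## Appendix A. Fourier Analysis and Smoothing

If $f$ is continuous and $\sum|\widehat f(\xi)|<\infty$, orthogonality on the grid gives
$$\mathcal F_Nf(\xi)=\sum_k\widehat f(\xi+kN),\qquad \|f\|_N^2=\sum_{\xi\bmod N}|\mathcal F_Nf(\xi)|^2. \tag{3}$$
In particular, $\|f\|_\#=\|f\|_{L^2}$ when the spectrum of $f$ lies in $|\xi|_\infty<N/2$.

For $1\le q<\infty$ put $\|f\|_{X,q}=\||f|^q\|_X^{1/q}$. This is the supremum over $z$ of the normalized $\ell_y^{2q}(L_a^q)$ norm of $f(y+z+ae_j)$. It is therefore translation invariant and obeys Minkowski's integral inequality. It also obeys Hölder's inequality $\|\prod f_i\|_X\le\prod\|f_i\|_{X,q_i}$ when $\sum1/q_i=1$.

As in Lemma 3.1, convolution with a scalar measure multiplies each of these norms, and the seminorms $[\cdot]_j$ and $V_j$, by at most its total variation. Moreover $\|f\|_X\le\|f\|_\#$. If $\theta=1$ and $u$ is smooth, then $[u]_j=\|u^{(m+1)}\|_X$.

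**Lemma A.1.** *Let $u$ be smooth, $n\ge1$ and $e=u-S_n^ju$. Then*
$$\|e\|_X+n^{-1}\|e'\|_X\le Cn^{-\mu}[u]_j. \tag{4}$$
*The blocks $u_k=(S^j_{2^{k+1}}-S^j_{2^k})u$, $k\ge0$, satisfy $u^{(i)}=\sum_ku_k^{(i)}$ for $i\ge1$, and*
$$\|u_k\|_X\le C2^{-k\mu}[u]_j,\qquad \|u_k\|_\infty\le C2^{-k\gamma}\|u\|_{C^\gamma}. \tag{5}$$
*In each of the norms $\|\cdot\|_{X,q}$, $L^2$ and $L^\infty$,*
$$\|u_k^{(i)}\|\le C2^{ki}\|u_k\|,\qquad \|\Delta_hu_k^{(i)}\|\le Ch^\theta2^{k(i+\theta)}\|u_k\|. \tag{6}$$

*Proof.* We have $S_n^ju=\int_{\mathbb R}\check\varphi(a)u(\cdot-ae_j/n)\,da$. The Schwartz function $\check\varphi$ has integral one, and its moments of positive order vanish. Taylor's formula with integral remainder gives
$$\Big\|u(\cdot+he_j)-\sum_{i\le m}\frac{h^i}{i!}u^{(i)}\Big\|_X\le|h|^\mu[u]_j .$$
Taking $h=-a/n$ and integrating against $\check\varphi$ bounds $e$. If $m\ge1$, the same argument applied to $u'$ bounds $e'$. If $m=0$, then $\mu=1$ and $\|e'\|_X\le C\|u'\|_X=C[u]_j$. This proves (4).

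The integral formula also gives $\|e\|_\infty\le Cn^{-\gamma}\|u\|_{C^\gamma}$, and (5) follows. The series for $u^{(i)}$ holds because $S_1^ju$ does not depend on $x_j$.

For (6), differentiate $u_k=S^j_{2^{k+2}}u_k$ with the derivatives falling on $\check\varphi$. The difference $\Delta_hu_k^{(i)}$ is then bounded by $C\min\{1,2^kh\}2^{ki}\|u_k\|$. ∎

## Appendix B. Bounds on the Kernels

**Proof of Lemma 4.1.** The operator $S_n$ is convolution over $\mathbb R^I$ with $n^{|I|}\Phi(n\,\cdot)$ for a fixed Schwartz function $\Phi$. Placing the local supremum on one factor of the convolution or the other gives
$$\langle S_n\mathcal K\rangle_\lambda\le C\langle\mathcal K\rangle_\lambda,\qquad\text{and}\qquad \langle S_n\mathcal K\rangle_\lambda\le C\|\mathcal K\|_{L^1}\ \text{ if }n\le4\lambda .$$
This proves the envelope bounds in (c), and also in (a), where $\mathcal K=S_{4K}\mathcal K$.

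For $|\xi|_\infty\le N/4$ and $k\ne0$ we have $|\xi+kN|_\infty\ge\frac34N|k|_\infty$. Hence (3) gives $D(\xi)=0$ in (a) and (c), and $|D(\xi)|\le C_\alpha M(\lambda/N)^\alpha$ in (b). Finally, $\langle\mathcal K\rangle_1\le\sum|\widehat{\mathcal K}(\xi)|$ for continuous $\mathcal K$. ∎

**Proof of Lemma 4.2.** Consider first one factor $k$, and let $|z|$ denote distance to $0$ on $\mathbb T$. Since $\int_{\mathbb T}e^{-\rho|z|}dz\le3/(1+\rho)$, we have $\|k\|_{L^1}\le3\mathfrak m$. If $\rho\le\lambda$ and $|a|<1/\lambda$, then $e^{-\rho|z+a|}\le e^{1-\rho|z|}$. Thus $k$ and its centered version $k^\circ$ have envelope at most $C\mathfrak m$ when all $\rho_l\le\lambda$.

Suppose also that all $|\omega_l|\le\lambda$. Then $\sup|k|\le2\mathfrak m\lambda$, so the jumps $J_0,J_{1/2}$ of $k$ are $O(\mathfrak m\lambda)$. The piecewise derivative $k'$ has total variation $O(\mathfrak m\lambda^2)$. Two integrations by parts give
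$$\widehat k(n)=\frac{J_0+(-1)^nJ_{1/2}}{2\pi in}+O\Big(\frac{\mathfrak m\lambda^2}{n^2}\Big),\qquad n\ne0 .$$
By Dirichlet's theorem, the symmetric Fourier sums of $k$ converge to $k^\circ$ at every point. Applying $\mathcal F_N$ to them shows that, for $|n|\le N/4$,
$$\mathcal F_Nk^\circ(n)-\widehat k(n)=\sum_{l\ge1}\big(\widehat k(n+lN)+\widehat k(n-lN)\big).$$
The integers $n\pm lN$ have the same parity, and their reciprocals sum to $O(|n|/(lN)^2)$. The series is therefore $O(\mathfrak m(\lambda|n|+\lambda^2)/N^2)$, which is (1) with $\alpha=2$. Replacing $k^\circ$ by $k$ changes at most two grid values and adds $O(\mathfrak m\lambda/N)$. This gives (1) with $\alpha=1$.

For a product of factors, the envelope is at most the product of the envelopes, and likewise for the $L^1$ norm. Both transforms factorize into terms of size $O(\mathfrak m)$, so (1) follows by telescoping. Each term of the sum form is a product whose other factors are the identity, and these have zero defect. Taking real parts preserves all the bounds. This proves (a).

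Part (b) follows from Lemma 4.1(c), using the envelope bound if $\lambda<N$ and the $L^1$ bound if $\lambda=N$. ∎

**Lemma B.1.** *Let $(\mathcal K,\widetilde{\mathcal K})$ be an admissible pair on $\mathbb T^I$, let $j\in I$, and let $f$ be smooth. Then*
$$\|\mathcal K*f\|_\#+\|\widetilde{\mathcal K}*_Nf\|_\#\le C\kappa\big(\|f\|_X+N^{-1}\|f'\|_X\big).$$

*Proof.* Put $f^*=|f|+N^{-1}|f'|$. The fundamental theorem of calculus gives
$$|f(x)|\le N\int_0^{1/N}f^*(x+ae_j)\,da. \tag{7}$$
If $\lambda=N$, this says $|f|\le\mathcal Af^*$, and Lemma 3.1 concludes.

Otherwise let $G$ and $\widetilde G$ be the local suprema in the envelopes of $\mathcal K$ and $\widetilde{\mathcal K}$. For $0\le a<1/\lambda$, a change of variables gives $|\mathcal K*f|(x)\le(G*|f|)(x+ae_j)$. Averaging in $a$ yields $|\mathcal K*f|\le G*\mathcal A|f|$.

For the grid sum, average instead over $a=i/N$ with $0\le i<\lfloor N/\lambda\rfloor$. Using (7) and $\lfloor N/\lambda\rfloor\ge N/(2\lambda)$, we obtain $|\widetilde{\mathcal K}*_Nf|\le2\,\widetilde G*_N\mathcal Af^*$.

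If $z$ lies in the grid cell centered at $y$, then $\widetilde G(y)\le\sup_{|a|_\infty<3/(2\lambda)}|\widetilde{\mathcal K}(z+a)|$. This cube is covered by $2^{|I|}$ open cubes of radius $1/\lambda$, so $\|\widetilde G\|_{1,N}\le2^d\kappa$. Lemma 3.1 concludes again. ∎

## Appendix C. Proof of the Discretization Error Bound

In this appendix, $C$ depends only on the quantities listed in Theorem 4.1.

### C.1 Error Decomposition

Write $E_tf=\widetilde{\mathcal K}_t*_Nf-\mathcal K_t*f$. On the grid, the discrete and continuous pre-activations differ by $W_t\mathcal E_t+\widetilde{\mathcal K}_t*_N\mathcal E_t+E_tv_t$. Hence
$$\|\mathcal E_{t+1}\|_N\le A\|\mathcal E_t\|_N+L_\sigma\|E_tv_t\|_N .$$
Since $\mathcal E_0=0$, Theorem 4.1 follows from
$$\|E_tv_t\|_N\le C\big(N^{-s}+(\lambda/N)^\alpha+\eta_N\big). \tag{8}$$

### C.2 A Smooth Comparison Network

Fix $0<\gamma<\min\{1,s-d/2\}$, and put $Z=N^\mu(N^{-s}+\eta_N)$.

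**Lemma C.1.** *There are smooth functions $w_0,\dots,w_T$ such that, for all $t$ and $j$,*
$$\|v_t-w_t\|_\#\le CN^{-s},\quad \|w_t\|_{C^\gamma}\le C,\quad \|\nabla w_t\|_\#\le CN^{(1-s)_+},\quad [w_t]_j\le CZ .$$
*In the case of mean order, also $\lambda^{1/2}V_j(w_t)^{p/2}\le CZ$.*

*Proof.* **The input.** Take $w_0=S_Nv_0$. The Hölder bound is Sobolev's embedding. The Fourier coefficients of $v_0-w_0$ vanish for $|\xi|_\infty\le N/4$ and are dominated by those of $v_0$. Applying (3) and Cauchy–Schwarz to each translate gives
$$\|v_0-w_0\|_\#^2\le\|v_0\|_{H^s}^2\ \sup_r\sum_{\substack{\xi\equiv r\ (\mathrm{mod}\ N)\\|\xi|_\infty>N/4}}|\xi|^{-2s}\le CN^{-2s},$$
because $2s>d$. On $w_0$, its derivatives and their differences, $\|\cdot\|_\#$ equals the $L^2$ norm. Using $|e^{2\pi i\xi_jh}-1|\le C|\xi_jh|^\theta$, we get
$$\|\nabla w_0\|_\#\le CN^{(1-s)_+},\qquad [w_0]_j\le C\|w_0\|_{H^\mu}\le CN^{(\mu-s)_+}\le CZ .$$

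For $V_j$ we prove a version of the embedding of Peetre (1976). Real numbers satisfy $|a-b|^2\le2\big|a|a|-b|b|\big|$. So a smooth periodic scalar function $g$ satisfies
$$\operatorname{var}_p(g)^p\le4(2\|g\|_\infty)^{p-2}\int_0^1|g||g'| .$$
Apply this on each line to $g=u_k'$, where $u_k$ is a block of a component of $w_0$. Averaging over lines and using Cauchy–Schwarz, (5) and (6) gives
$$V_j(u_k)^p\le C2^{k(1-\gamma)(p-2)}\|u_k'\|_\#\|u_k''\|_\#\le C2^{-k\gamma(p-2)}2^{k(2\mu-1)}\|u_k\|_{L^2}^2 .$$
Write $\|u_k\|_{L^2}=2^{-ks}c_k$. Then $\sum c_k^2\le C$, and $c_k=0$ when $2^k\ge2N$. The contribution of this component to $V_j(w_0)$ is at most
$$C\sum_{2^k<2N}\big(2^{k(\mu-1/2-s)}c_k\big)^{2/p}\,2^{-k\gamma(1-2/p)} .$$
If $\mu>2$, the last factor is summable in $k$. If $\mu=2$, we apply Cauchy–Schwarz, which produces a logarithm only at $s=3/2$. In all cases,
$$V_j(w_0)^{p/2}\le C\ell_NN^{(\mu-1/2-s)_+}.$$
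After multiplication by $\lambda^{1/2}$, the right side equals $CN^\mu\eta_N$ if $s\ge\mu-\frac12$. Otherwise it is at most $CN^{\mu-s}$, since $\lambda\le N$. This completes the case $t=0$.

**The layers.** The pre-activations of the continuous network are bounded by a constant $C$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-C,C]$. Replacing $\sigma_t$ by $\chi\sigma_t$ then leaves every $v_t$ unchanged. Let $\bar\sigma_t$ be a mollification of $\chi\sigma_t$ at scale $N^{-s}$, and define
$$w_{t+1}=\bar\sigma_t(W_tw_t+\mathcal K_t*w_t+b_t).$$
These functions are smooth. The $\bar\sigma_t$ are uniformly bounded and uniformly Lipschitz, and $\|\bar\sigma_t-\chi\sigma_t\|_\infty\le CN^{-s}$. Lemma 3.1 and the chain rule give
$$\|v_{t+1}-w_{t+1}\|_\#\le C\|v_t-w_t\|_\#+CN^{-s},\qquad \|\nabla w_{t+1}\|_\#\le C\|\nabla w_t\|_\# .$$
The $C^\gamma$ bound passes from $w_t$ to the pre-activation and then to $w_{t+1}$. The affine part of the layer multiplies $[\cdot]_j$ and $V_j$ by at most $C$. Lemma 4.3, applied to each component, propagates the remaining bounds. ∎

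### C.3 Bound on the Quadrature Error

It suffices to prove (8) for one pair on $\mathbb T^I$. Its error operator $E$ is convolution with a measure of total variation at most $2\kappa$. Put $g=\prod_{j\in I}S^j_{N/2}\,w_t$ and split
$$Ev_t=E(v_t-w_t)+E(w_t-g)+Eg .$$

By Lemmas 3.1 and C.1, the first term has norm at most $CN^{-s}$.

For the second, put $f_j=w_t-S^j_{N/2}w_t$. Telescoping gives $w_t-g=\sum_{j\in I}\prod_{i\in I,\,i<j}S^i_{N/2}f_j$. The filters commute with $E$ and are uniformly bounded for $\|\cdot\|_\#$. By Lemma B.1, (4) and Lemma C.1,
$$\|E(w_t-g)\|_\#\le C\sum_{j\in I}\|Ef_j\|_\#\le CN^{-\mu}\sum_{j\in I}[w_t]_j\le C(N^{-s}+\eta_N).$$

For the third, fix a grid point $x$. On the slice $x+\mathbb T^I$, the function $g$ has spectrum in $|\xi|_\infty<N/4$, and $E$ multiplies its coefficients by $D(\xi)$. Apply (1) and the discrete Parseval identity on each slice, and sum over slices:
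$$\|Eg\|_N\le C(\lambda/N)^\alpha\big(\|g\|_N+\lambda^{-1}\|\nabla g\|_N\big)\le C(\lambda/N)^\alpha\big(1+\lambda^{-1}N^{(1-s)_+}\big).$$
For $s\ge1$ this is at most $C(\lambda/N)^\alpha$. For $s<1$, the additional term satisfies $(\lambda/N)^\alpha\lambda^{-1}N^{1-s}\le N^{-s}$, because $\alpha\ge1$. This proves (8) and Theorem 4.1. ∎

## Appendix D. Proof of the Regularity Lemma

For $\mu=1$ the claim follows from $|\Delta_h\bar\sigma(u)|\le C|\Delta_hu|$. Assume $\mu>1$, so that $m\ge1$, and put $\Lambda=[u]_j$.

We first record bounds on $\bar\sigma$ that do not depend on the mollifier.

- Under uniform order, $\bar\sigma^{(l)}$ is bounded and $\theta$-Hölder for $l\le m$.
- Under mean order, $g=\bar\sigma^{(m)}$ satisfies $\|g\|_{L^1}\le C$ and $\|\Delta_hg\|_{L^1}\le Ch^\theta$. Since $\Delta_h\bar\sigma^{(m-1)}(y)=\int_{-\infty}^y\Delta_hg$ and the supports are uniformly bounded, $\bar\sigma^{(l)}$ is bounded and $\theta$-Hölder for $l\le m-1$.
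- Under mean order, also $\|\bar\sigma''\|_{L^1}\le C$. For $\mu=2$ this follows from the bound on $\Delta_hg$. For $\mu>2$ it follows from $m\ge2$.

**Step 1: Interpolation.** We use the dyadic proof of the Gagliardo–Nirenberg inequalities (compare Brezis and Mironescu, 2001). For $0<a<\mu$, (5) gives
$$\|u_k\|_{X,\mu/a}\le\|u_k\|_X^{a/\mu}\|u_k\|_\infty^{1-a/\mu}\le C\Lambda^{a/\mu}2^{-ka}2^{-k\gamma(1-a/\mu)} .$$
Summing over $k$ with (6), we obtain for $1\le i\le m$
$$\|u^{(i)}\|_{X,\mu/i}\le C\Lambda^{i/\mu},\qquad \|\Delta_hu^{(i)}\|_{X,\mu/(i+\theta)}\le Ch^\theta\Lambda^{(i+\theta)/\mu}. \tag{9}$$
For $i=m$, the second inequality is instead the definition of $\Lambda$.

**Step 2: Terms with a Hölder coefficient.** The derivative $(\bar\sigma(u))^{(m)}$ is a linear combination of products
$$\bar\sigma^{(l)}(u)\,u^{(i_1)}\cdots u^{(i_l)},\qquad i_1,\dots,i_l\ge1,\quad i_1+\dots+i_l=m .$$
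Suppose that $\bar\sigma^{(l)}$ is bounded and $\theta$-Hölder. Then
$$\|\Delta_h\bar\sigma^{(l)}(u)\|_{X,\mu/\theta}\le C\|\Delta_hu\|_{X,\mu}^\theta\le Ch^\theta\|u'\|_{X,\mu}^\theta\le Ch^\theta\Lambda^{\theta/\mu}.$$
The difference of the product is a sum of products in which one factor is differenced and the others are possibly translated. In each of them, the reciprocals of the exponents here and in (9) add up to $(m+\theta)/\mu=1$. Hölder's inequality bounds its $X$ norm by $Ch^\theta\Lambda$.

This proves the lemma under uniform order. Under mean order, only the term $F=g(u)(u')^m$ remains.

**Step 3: Smoothing according to the slope.** Fix $h>0$. Use a dyadic partition of unity to write $y^m=\sum_{r\in2^{\mathbb Z}}\phi_r(y)$. Here $\phi_r$ is smooth, supported in $r/2\le|y|\le2r$, and satisfies $|\phi_r|+r|\phi_r'|\le Cr^m$. Define
$$g_r(y)=\frac1{rh}\int_0^{rh}g(y+a)\,da,\qquad f_r=(rh)^{-\theta}\big(|g-g_r|+rh|g_r'|\big).$$
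Then $\|f_r\|_{L^1}\le C$ and $\|g_r\|_\infty\le\|g_r'\|_{L^1}\le C(rh)^{\theta-1}$. Put
$$\Theta=\sum_rr^{\mu-1}f_r(u)\,|u'|\,\mathbf 1_{r/2\le|u'|\le2r},\qquad \Xi=|u'|^{\mu-2}|u''| .$$

Split $F=\sum_r(F_r^0+F_r^1)$, where $F_r^0=(g-g_r)(u)\phi_r(u')$ and $F_r^1=g_r(u)\phi_r(u')$. The bounds above and the product rule give
$$\sum_r\big(|F_r^0|+h|(F_r^1)'|\big)\le Ch^\theta(\Theta+\Xi)=:\Omega .$$
Therefore
$$|\Delta_hF(x)|\le\Omega(x)+\Omega(x+he_j)+\frac1h\int_0^h\Omega(x+ae_j)\,da,$$
and so
$$\|\Delta_hF\|_X\le Ch^\theta\big(\|\Theta\|_X+\|\Xi\|_X\big). \tag{10}$$
If $\mu=2$, then $\|\Xi\|_X=\|u''\|_X=\Lambda$. If $\mu>2$, then (9) gives $\|\Xi\|_X\le\|u'\|_{X,\mu}^{\mu-2}\|u''\|_{X,\mu/2}\le C\Lambda$.

**Step 4: Windows with and without a critical point.** Restrict to one line in direction $j$ of a shifted grid, and regard $u$ as a periodic function on $\mathbb R$. The components $J$ of $\{u'\ne0\}$ are bounded intervals on which $u$ is monotone. For a subinterval $J'\subset J$, a change of variables gives $\int_{J'}f_r(u)|u'|\le C$. Only $r\le2\sup_{J'}|u'|$ contribute to $\Theta$ on $J'$, so
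$$\int_{J'}\Theta\le C\sup_{J'}|u'|^{\mu-1}. \tag{11}$$
The values of $\mathcal A\Theta$ on this line are $\lambda\int_{U_i}\Theta$, where $U_i=[z+i/N,\ z+i/N+1/\lambda]$.

Suppose that $U_i$ contains a zero of $u'$. Then $u'$ vanishes at an endpoint of each nonempty $J'=J\cap U_i$, so $\sup_{J'}|u'|^{\mu-1}\le(\mu-1)\int_{J'}\Xi$. Summing (11) over $J$ gives $\int_{U_i}\Theta\le C\int_{U_i}\Xi$.

Every other window lies in a single $J$. Each point belongs to at most $N/\lambda+1\le2N/\lambda$ windows. Hence (11) gives
$$\frac1N\sum_{i:\,U_i\subset J}\Big(\lambda\int_{U_i}\Theta\Big)^2\le2\lambda\Big(\int_J\Theta\Big)^2\le C\lambda\sup_J|u'|^p .$$
Since $u'$ vanishes at the ends of each $J$, the sum of $\sup_J|u'|^p$ over the components in one period is at most $\operatorname{var}_p(u')^p$.

Add the two kinds of windows, average over lines, and take the supremum over shifts. This yields
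$$\|\Theta\|_X^2\le C\|\Xi\|_X^2+C\lambda V_j(u)^p .$$
Together with (10) and Step 2, this proves the bound on $[\bar\sigma(u)]_j$.

**Step 5: The $p$-variation.** This estimate is due to Bourdaud et al. (2006), and we include a proof on the circle. Since
$$(\bar\sigma(u))'=\int_{\mathbb R}\bar\sigma''(b)\,\mathbf 1_{u>b}\,u'\,db,$$
it suffices to show that $\operatorname{var}_p(\mathbf 1_{u>b}u')^p\le3\operatorname{var}_p(u')^p$ on each line.

Take a partition and extend it periodically. Call one of its intervals a crossing if $u>b$ at exactly one endpoint. The other intervals contribute at most $\operatorname{var}_p(u')^p$ per period.

Upward and downward crossings alternate. By the mean value theorem, $u'$ takes both signs on the convex hull of a crossing and the next one, and so it vanishes somewhere on this hull. The increment of $\mathbf 1_{u>b}u'$ over the crossing has modulus $|u'|$ at one endpoint. It is thus at most the oscillation of $u'$ on the hull.

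The hulls that start with an upward crossing do not overlap, and neither do those that start with a downward crossing. Each family contributes at most $\operatorname{var}_p(u')^p$ per period. ∎

## Appendix E. Proof of the Lower Bounds

All inputs below depend on $x_1$ only. We write $D(n)=D(ne_1)$, and $E$ for the error operator of the pair. Direct integration gives
$$\widehat k_\lambda(n)=\frac{2\lambda^2\big(1-(-1)^ne^{-\lambda/2}\big)}{\lambda^2+4\pi^2n^2}\asymp\frac1{1+n^2/\lambda^2}, \tag{12}$$
with absolute constants for $\lambda\ge1$.

A nonconstant Lipschitz function has a nonzero derivative at some point $y_*$. Thus $|\sigma(y_*+y)-\sigma(y_*)|\ge c|y|$ for small $|y|$. Throughout, $\epsilon>0$ is small and independent of $N$ and $\lambda$.

### E.1 The Input Term

By (12) there is a fixed integer $l$ with $\widehat k_\lambda(lN)\le\frac12\widehat k_\lambda(0)$. Take one layer with $W_0=0$ and $b_0=y_*$. The inputs $0$ and $\epsilon N^{-s}(1-\cos2\pi lNx_1)$ lie in the $H^s$ ball and have the same samples, hence the same discrete output. On the grid, their continuous outputs are
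$$\sigma(y_*)\qquad\text{and}\qquad\sigma\big(y_*+\epsilon N^{-s}(\widehat k_\lambda(0)-\widehat k_\lambda(lN))\big).$$
One of the two errors is therefore at least $cN^{-s}$.

### E.2 The Quadrature Term

Take one layer with $W_0=0$, bias $y_*-\epsilon\widehat{\mathcal K}(0)$, and the constant input $\epsilon$. The error is $\sigma(y_*+\epsilon D(0))-\sigma(y_*)$. Since $D(0)$ is bounded,
$$\mathfrak e\ge c|D(0)|. \tag{13}$$
For $k_\lambda$ with the centered rule, (3) and (12) give $D(0)=\sum_{l\ne0}\widehat k_\lambda(lN)\ge c(\lambda/N)^2$. The sampled rule adds exactly $\lambda/N$. This proves (b).

For (c), let $G_\alpha$ be the Bessel kernel on $\mathbb R^I$ with Fourier transform $(1+|\xi|^2)^{-\alpha/2}$. For $\alpha>|I|$ it is continuous and decays exponentially (Stein, 1970, Chapter V, §3). The periodization of $\lambda^{|I|}G_\alpha(\lambda\,\cdot)$ thus has envelope at most $C_\alpha$. Its Fourier coefficients are $(1+|\xi|^2/\lambda^2)^{-\alpha/2}>0$. By (3), $D(0)\ge2^{-\alpha/2}(\lambda/N)^\alpha$, and (13) applies.

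### E.3 The Activation Term

Let $\sigma$ have a singularity of order $\mu$ at $y_0$. Near $y_0$ there is an interval, with center $y_1$, on which $\sigma$ is smooth and $|\sigma'|\ge c$. Take two layers with
$$W_0=1,\qquad b_0=y_0,\qquad W_1=0,\qquad b_1=y_1-\widehat{\mathcal K}(0)\sigma(y_0).$$
If $|D(0)|>\epsilon$, then (13) already proves the claim, so assume $|D(0)|\le\epsilon$.

Let $\|u\|_{H^s(\mathbb T)}\le C$. Consider the inputs $\epsilon u(x_1+z)$ for $z\in\mathbb T$, and put $f=\sigma(y_0+\epsilon u)$. Both pre-activations of the last layer equal $y_1+O(\epsilon)$, so they lie in the interval above. Averaging the squared error over $z$ gives
$$\mathfrak e^2\ge c\|Ef\|_{L^2}^2=c\sum_{n\in\mathbb Z}|D(n)|^2|\widehat f(n)|^2. \tag{14}$$

**A fixed input.** Let $f_1$ correspond to $u(x)=(2+\cos2\pi x)\sin2\pi x$. The zeros of $u$ are $0$ and $\frac12$, with absolute slopes $6\pi$ and $2\pi$. Away from them, $f_1$ is smooth. Near each zero it is a smooth function plus a smooth multiple of a one-sided power of exponent $\mu-1$.

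Erdélyi's lemma (1956, §2.8) states that, for $\phi\in C_c^\infty(\mathbb R)$ and $\tau\to+\infty$,
$$\int_0^\infty x^{\mu-1}\phi(x)e^{\pm i\tau x}dx=\Gamma(\mu)e^{\pm i\pi\mu/2}\phi(0)\tau^{-\mu}+o(\tau^{-\mu}).$$
By a partition of unity, the two zeros contribute to $\widehat f_1(n)$ terms of modulus $(3^{\mu-1}c_1+o(1))n^{-\mu}$ and $(c_1+o(1))n^{-\mu}$, with $c_1>0$. These cannot cancel, so there is $n_0$ with
$$|\widehat f_1(n)|\ge cn^{-\mu}\qquad\text{for }n\ge n_0. \tag{15}$$

**A steep input.** If $(s,\mu)=(\frac32,2)$, let $f_2$ correspond to
$$u(x)=L^{-1/2}\sum_{k=1}^M\frac{\sin2\pi kx}{k^2},\qquad M=\lfloor N^{1/4}\rfloor,\qquad L=\sum_{k=1}^M\frac1k .$$
Then $\|u\|_{H^{3/2}}\le C$, $u'(0)=2\pi L^{1/2}$ and $|u'(\frac12)|\le C$. The Fejér–Jackson inequality states that $\sum_{k\le n}k^{-1}\sin2\pi kx>0$ on $(0,\frac12)$ for all $n\ge1$ (Zygmund, 1959, Chapter II, §9). Summation by parts shows that the odd function $u$ is positive there.

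Consequently $f_2$ is continuous, and it is smooth on $[0,\frac12]$ and on $[\frac12,1]$, where its first three derivatives are $O(M^2)$. The jump of $f_2'$ has modulus $2\pi\epsilon|Q(y_0)|L^{1/2}$ at $0$ and is $O(1)$ at $\frac12$. Three integrations by parts give, for large $N$,
$$|\widehat f_2(n)|\ge\frac{cL^{1/2}-C}{n^2}-\frac{CM^2}{n^3}\ge\frac{c\sqrt{\log N}}{n^2}\qquad\text{for }n\ge\sqrt N. \tag{16}$$
For all other pairs $(s,\mu)$, put $f_2=0$.

**Counting frequencies.** For integers $n\in[n_0,n_0+\lambda]$, (12) gives $\widehat k_\lambda(n)\ge c_2>0$. It also provides a fixed integer $l\ge2$ with $\widehat k_\lambda(n+lN)\le c_2/2$. Whatever the grid weights, $\mathcal F_N\widetilde{\mathcal K}$ is $N$-periodic. Therefore
$$|D(n)|+|D(n+lN)|\ge\widehat k_\lambda(n)-\widehat k_\lambda(n+lN)\ge c_2/2 .$$
For $N\ge n_0$, this gives at least $\lambda$ disjoint pairs of frequencies in $[n_0,(l+2)N]$. On that whole range,
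$$|\widehat f_1(n)|^2+|\widehat f_2(n)|^2\ge c\,\ell_N^2N^{-2\mu}.$$
In the noncritical case this is (15). In the critical case, use (15) for $n<\sqrt N$ and (16) otherwise. Adding (14) for $f_1$ and $f_2$ yields $\mathfrak e^2\ge c\lambda\ell_N^2N^{-2\mu}$.

**The FNO kernel.** Take the Fejér kernel in $z_1$, with coefficients $(1-|n|/(\lambda+1))_+$. It has $L^1$ norm one. Section E.1 applies with $l=1$. By (3), the sampled rule has $D(n+N)\ge\frac12$ for $0\le n\le\lambda/2$. Using these frequencies in (14) gives the same lower bound. This completes the proof of Theorem 4.2. ∎
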